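# The exact cost of approximating the roots of time varying regression functions from below

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $M_n(x)$ be the mean response at level $x$ at time $n$, and let $\theta_n$ be its root. An experimenter chooses a level $X_n$, observes a noisy value $y_n$ of $M_n(X_n)$, and wishes to stay near $\theta_n$. When $\theta_n$ is a tolerance limit, like the dose studied by Eichhorn and Zacks [5], it should also not be exceeded. We call a procedure *safe* if, almost surely (a.s.), $X_n>\theta_n$ for only finitely many $n$. For a fixed regression function Anbar [1] obtained a safe procedure by shifting the Robbins–Monro recursion:

$$X_{n+1}=X_n-a_n(y_n+b_n).\tag{1.1}$$

Krasulina [14], [15] gave further sufficient conditions for safety. The size of the shift is governed by the law of the iterated logarithm, for which see Gaposhkin and Krasulina [9], Heyde [10] and Pelletier [18].

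Moving roots go back to Dupač [4]. Isogai [11] carried the law of the iterated logarithm and Anbar's method over to time varying regression functions. He assumes that $a_n=A/n$, that $M_n$ has a second order expansion at $\theta_n$, that the slopes and error variances converge, and that

$$\theta_{n+1}-\theta_n=o\big(n^{-3/2}(\log\log n)^{1/2}\big).\tag{1.2}$$

Thus both the root and the slope settle down. Recent bounds for moving roots [2], [12] hold up to constant factors and have no one-sided constraint, and the trajectory bounds of [17] concern a fixed root. We know of no earlier result that determines how near a safe procedure can stay when the shape of $M_n$ keeps changing.

Here we assume only that $K_1\le M_n(x)/(x-\theta_n)\le K_2$, that the errors have variances at most $\sigma^2$ and bounded moments of some order $p>2$, and that the speed of the root has a given bound. This bound may decay like any power $n^{-\omega}$, $0<\omega<3/2$. The bounds are known to the experimenter. Neither continuity of $M_n$ nor convergence of slopes, variances or roots is required.

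Our main result (Theorems 3.2 and 3.3) determines, among **all** safe procedures, the least worst-case value of the Lai–Robbins cost $\sum_{m\le n}(X_m-\theta_m)^2$ [16]. Under (1.2) it is asymptotic to

$$\frac{2\sigma^2\log n\,\log\log n}{K_2^2\,(1-4\rho+3\rho^2-2\rho^2\log\rho)},\qquad \rho=1-K_1/K_2 .$$

When $|\theta_{n+1}-\theta_n|\le(L+o(1))n^{-\omega}$ with $L>0$, it is asymptotic to

$$K_1^{-2}\sum_{m\le n}\big(4(3-2\omega)L\sigma^2K_2\,m^{-\omega}\log m\big)^{2/3}.$$

An explicit procedure comes within any factor $1+\varepsilon$ of these values.

We also treat (1.1) itself, under a moment condition matched to the gain. Theorem 3.1 gives the exact worst-case upper and lower limits of the normalized error, and the critical shift for safety. It contains Isogai's law of the iterated logarithm. For the power-law drifts above and $p>3/\omega$, Theorem 3.4 shows that the worst-case a.s. rate of a tuned recursion (1.1) is within a factor $1.041$ of the best possible for a safe procedure.

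Section 2 fixes the notation and proves three auxiliary results. Section 3 contains the theorems.

## 2. Preliminaries and auxiliary results

We write $x^\pm=\max(\pm x,0)$. The letter $C$ denotes finite constants, which may be random in pathwise statements. Fix positive numbers $h_n$ such that

$$h_{n+1}^{-1}-h_n^{-1}\to2\lambda\in[0,\infty),\qquad \varphi_n=(2h_n\log t_n)^{1/2}\to0,\tag{2.1}$$

where $t_n=3+h_1+\dots+h_{n-1}$. The choice $h_n=1/n$ gives $\lambda=1/2$ and $\varphi_n\sim(2n^{-1}\log\log n)^{1/2}$. In general $t_n\to\infty$,

$$\varphi_n/\varphi_{n+1}=1+(\lambda+o(1))h_n,\qquad \Phi_n:=\sum_{m\le n}\varphi_m^2\sim2t_n\log t_n .$$

Put $I_n(T)=\{m<n:t_n-t_m\le T\}$ and $D(s)=\int_0^se^{\lambda r}dr$. For fixed $T$, uniformly in $m\in I_n(T)$ and with $s=t_n-t_m$,

$$\frac{h_m}{h_n}=e^{2\lambda s}+o(1),\qquad\frac{\varphi_m}{\varphi_n}=e^{\lambda s}+o(1),\qquad\frac1{\varphi_n}\sum_{i=m}^{n-1}h_i\varphi_i=D(s)+o(1).\tag{2.2}$$

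A *model* specifies, measurably in $x$, the laws of responses $Y_n(x)$ with means $M_n(x)$ and roots $\theta_n$. A *procedure* chooses $X_n$ measurably with respect to the $\sigma$-field $\mathcal F_n$ generated by $y_1,\dots,y_{n-1}$ and an independent randomization. Given $\mathcal F_n$, the observation $y_n$ has the law of $Y_n(x)$ at $x=X_n$. We set

$$v_n=y_n-M_n(X_n),\qquad G_n=\theta_n-X_n,\qquad g_n=G_n/\varphi_n,\qquad \mathcal C_n=\Phi_n^{-1}\sum_{m\le n}G_m^2 .$$

Fix $0<K_1\le K_2<\infty$, $\sigma>0$ and $L\ge0$ with $L+\lambda>0$. Let $\mathcal M$ be the class of models satisfying the following.

**Assumption.** (i) $M_n(\theta_n)=0$, and $K_1\le M_n(x)/(x-\theta_n)\le K_2$ for $x\ne\theta_n$.

(ii) $\limsup_n|\theta_{n+1}-\theta_n|/(h_n\varphi_n)\le L$.

(iii) $\operatorname{Var}Y_n(x)\le\sigma^2$, and $\sup_{n,x}E|Y_n(x)-M_n(x)|^p<\infty$ for some $p>2$.

A model is *normal* if $Y_n(x)$ has the law $N(M_n(x),\sigma^2)$. With $\rho=1-K_1/K_2$, define for $V\ge0$, $V+\lambda>0$,

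$$J_V(x,y)=\frac{K_2^2}{\sigma^2}\int_0^x\frac{((z-\rho y)^+)^2}{V+\lambda z}\,dz .$$

The substitution $z=xz'$ shows that $J_V(x,x)$ increases continuously and strictly from $0$ to $\infty$. Hence there is a unique $\Gamma(V)>0$ with

$$J_V(\Gamma(V),\Gamma(V))=1,\tag{2.3}$$

and $\Gamma(V)$ is continuous and nondecreasing in $V$. We write $\Gamma=\Gamma(2L)$.

We use two standard facts. Freedman's inequality [7] states that a martingale $S_k$ with $S_0=0$, differences bounded by $c$, and total conditional variance at most $w$ satisfies

$$P(\max_k|S_k|\ge x)\le2\exp\{-x^2/(2w+2cx)\}.$$

Lévy's Borel–Cantelli lemma states that events $A_j\in\mathcal G_{j+1}$, for a filtration $\mathcal G_j$, occur infinitely often exactly when $\sum P(A_j\mid\mathcal G_j)=\infty$, up to a null set.

The first lemma is a martingale version of the functional laws of Strassen [20] and Révész [19].

**LEMMA 2.1.** *Let $\xi_n$ be $\mathcal F_{n+1}$-measurable, with $E[\xi_n|\mathcal F_n]=0$, $|\xi_n|\le\varepsilon_n/\varphi_n$ for constants $\varepsilon_n\to0$, and $\limsup E[\xi_n^2|\mathcal F_n]\le\sigma^2$ a.s. Put*

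$$\zeta_m=h_m\xi_m/\varphi_{m+1},\qquad W_n(s)=\sum_{m\in I_n(s)}\zeta_m,\qquad \mathcal B=\{u\in L^2(0,\infty):\|u\|\le\sigma\}.$$

(i) *With probability one, every subsequence of $\{W_n\}$ has a further subsequence converging locally uniformly to $s\mapsto\int_0^su$ for some $u\in\mathcal B$.*

(ii) *If $E[\xi_n^2|\mathcal F_n]\to\sigma^2$ a.s., then with probability one every $u\in\mathcal B$ occurs in this way.*

PROOF. Let $W(t)=\sum_{t_m<t}\zeta_m$, so that $W_n(s)=W(t_n)-W(t_n-s)$.

(i) Fix $\sigma'>\sigma$ and replace $\xi_n$ by $0$ whenever its conditional variance exceeds $\sigma'^2$. Only finitely many terms change. For a nonzero left-continuous step function $f$ of bounded support put $S_f(t)=\sum_{t_m<t}f(t-t_m)\zeta_m$. Its terms are uniformly $o(1/\log t)$, and its total conditional variance is at most $(\sigma'^2\|f\|^2+o(1))/(2\log t)$. By Freedman's inequality, some partial sum exceeds $x$ in absolute value with probability at most

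$$2\,t^{-x^2/(\sigma'\|f\|)^2+o(1)}.\tag{2.1.1}$$

Take $t=j\eta$, $f=1_{(0,\eta]}$ and $x=2\sigma'\eta^{1/2}$. The Borel–Cantelli lemma gives, a.s. for all rational $\eta>0$,

$$\limsup_{t\to\infty}\sup_{|t'-t|\le\eta}|W(t')-W(t)|\le6\sigma'\eta^{1/2}.\tag{2.1.2}$$

By the Arzelà–Ascoli argument, every subsequence of $\{W_n\}$ has a further subsequence with a continuous locally uniform limit $w$.

Next, (2.1.1) gives $\limsup_j|S_f(j\eta)|\le\sigma'\|f\|$ a.s. Now $S_f(t)$ is a fixed linear combination of translates of $W$. Using (2.1.2) and letting $\eta\to0$, $\sigma'\downarrow\sigma$, we get $\limsup_t|S_f(t)|\le\sigma\|f\|$ a.s. Thus $|\int f\,dw|\le\sigma\|f\|$ for all $f$ with rational values and jump points. The Riesz representation theorem proves (i).

(ii) Let $u$ be a step function on $[0,T]$ with $\|u\|<\sigma$, and let $\delta>0$ be small. Constants implied by $O(\delta)$ depend only on $u,T,\sigma$. Whenever the conditional variance of $\xi_n$ differs from $\sigma^2$ by more than $\delta\sigma^2$, replace $\xi_n$ by an independent symmetric variable $\pm\sigma$. Again only finitely many terms change.

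For $t=jT$ and $t-T\le t_m<t$ put $\chi_m=2\sigma^{-2}u(t-t_m)\zeta_m\log t$, which is uniformly $o(1)$. Given the past before this window, define $Q$ by the density $\prod e^{\chi_m}/E[e^{\chi_m}|\mathcal F_m]$. For large $j$, Taylor's formula gives

$$\sum\log E[e^{\chi_m}|\mathcal F_m]=(\sigma^{-2}\|u\|^2+O(\delta))\log t .$$

It also shows that under $Q$ the variable $\zeta_m$ has conditional mean $(1+O(\delta))u(t-t_m)h_m$ and conditional variance $O(h_m/\log t)$. By Kolmogorov's inequality the event

$$\sup_{s\le T}\Big|W(t)-W(t-s)-\int_0^su\Big|\le C\delta$$

has $Q$-probability at least $1/2$. On this event $\sum\chi_m=(2\sigma^{-2}\|u\|^2+O(\delta))\log t$, so the density is at most $t$. The conditional probability of the event is therefore at least $1/(2jT)$, and by Lévy's lemma it occurs infinitely often. By (2.1.2) we may replace $t$ by the nearest $t_n$. A diagonal argument over countably many $u,T,\delta$ proves (ii). ∎

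The next lemma allows us to work with any $p>2$. Put

$$c_n=\{\varphi_n\log(2+1/\varphi_n)\}^{-1},\qquad \bar y_n=\max(-c_n,\min(y_n,c_n)).$$

**LEMMA 2.2.** *For any model in $\mathcal M$ and any procedure,*

$$\bar y_n=-k_nG_n+e_n+\xi_n,$$

*where $\xi_n$ satisfies the hypotheses of Lemma 2.1, $E[\xi_n^2|\mathcal F_n]\le\sigma^2$, $e_n=o(\varphi_n)$, $0\le k_n\le K_2$, and $k_n|G_n|\ge\min(K_1|G_n|,c_n/2)$. If $G_n=0$ we take $k_n=K_1$.*

PROOF. Let $\xi_n=\bar y_n-E[\bar y_n|\mathcal F_n]$. Then $|\xi_n|\le2c_n$. Truncation is 1-Lipschitz, so it does not increase variance.

Let $\psi(a)$ be the conditional mean of $a+v_n$ truncated at $\pm c_n$. It is nondecreasing and 1-Lipschitz. For $|a|\le c_n/2$,

$$|\psi(a)-a|\le E[|v_n|1(|v_n|>c_n/2)\mid\mathcal F_n]\le Cc_n^{1-p}=o(\varphi_n).$$

Hence, for every $a$, $\psi(a)$ lies within $Cc_n^{1-p}$ of a number that has the sign of $a$ and modulus between $\min(|a|,c_n/2)$ and $|a|$. Take $a=M_n(X_n)$. ∎

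We now prepare the lower bound. Given $N$ and $H$, write $s_n=t_n-t_N$ and consider the block of times $n\ge N$ with $s_n<H$. Fix $c\in\mathbb R$, $V>0$ and an arbitrary starting root $\theta_N$. The *basic model* on the block is the normal model with

$$\theta_{n+1}-\theta_n=c\,h_n\varphi_n,\qquad M_n(x)=K_1(x-\theta_n).$$

For $0\le\tau<H$, *model $\tau$* is the normal model that agrees with the basic one while $s_n<\tau$, and afterwards has

$$\theta_n^\tau=\theta_n-d_n,\qquad d_n=V\sum_{i<n,\ s_i\ge\tau}h_i\varphi_i,\qquad M_n^\tau(x)=\max\{K_1(x-\theta_n),K_2(x-\theta_n^\tau)\}.$$

The function $M_n^\tau$ has root $\theta^\tau_n$ and satisfies Assumption (i). With $G_n$ measured from the basic root,

$$M_n^\tau(X_n)-M_n(X_n)=K_2(d_n-\rho G_n)^+\qquad(s_n\ge\tau).\tag{2.4}$$

So the farther a procedure stays below the root, the less it sees of a descent of the root. We combine this with a change of measure of the kind used by Farrell [6], applied repeatedly.

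**PROPOSITION 2.3.** *Let $0<\gamma<\Gamma(V)$ and $0<\delta\le1/2$. There exist $H\ge1$, which may be taken arbitrarily large, a finite set $\mathcal T\subset[0,H)$, $\kappa>0$ and $N_0$ with the following property.*

*Let $N\ge N_0$. Suppose that, in the basic model and in each model $\tau\in\mathcal T$, a procedure exceeds the root of that model somewhere in the block with probability at most $t_N^{-1+\kappa}$. Then in the basic model, with probability at least $1-\delta$, we have $g_n\ge\gamma$ whenever $\delta H\le s_n<H$.*

PROOF. Since $J_V(y,y)\le J_V(\gamma,\gamma)<1$ for $y\le\gamma$, uniform continuity gives an integer $k$ and $\kappa>0$ such that, with $\Delta=\gamma/k$,

$$J_V(y+3\Delta,y)\le1-3\kappa\qquad(0\le y\le\gamma).\tag{2.3.1}$$

Let $r(x)=\int_0^x(V+\lambda z)^{-1}dz$, the inverse function of $VD$. Choose any $R\ge\max(1,r(\gamma+3\Delta))$, and put

$$H=kR/\delta,\qquad \eta=\Delta/(V+\lambda(\gamma+3\Delta)),\qquad\mathcal T=\eta\mathbb Z\cap[0,H).$$

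Write $P$ for the law under the basic model. Let $E_i$ be the event that $g_n\ge i\Delta$ whenever $iR\le s_n<H$. By hypothesis $P(E_0^c)\le t_N^{-1+\kappa}$. It suffices to show that $P(E_i\setminus E_{i+1})\to0$ as $N\to\infty$ for each $i<k$, uniformly over the procedures considered.

Fix $i$ and put $y=i\Delta$. For $\tau\in\mathcal T$ let $I^\tau$ be the set of times $m$ in the block with $\tau\le s_m\le\tau+r(y+3\Delta)$. Define

$$A_\tau=\{g_m\ge y\text{ for all }m\in I^\tau\}\cap\{X_m>\theta_m^\tau\text{ for some }m\in I^\tau\}.$$

On $E_i\setminus E_{i+1}$ there is $n$ with $s_n\ge(i+1)R$ and $g_n<y+\Delta$. By the choice of $\eta$, some $\tau\in\mathcal T$ with $\tau\ge iR$ satisfies

$$r(y+2\Delta)\le s_n-\tau\le r(y+3\Delta).$$

By (2.2), $d_n/\varphi_n\ge y+2\Delta-o(1)>g_n$, so $X_n>\theta_n^\tau$. Thus $E_i\setminus E_{i+1}\subset\bigcup_\tau A_\tau$ for large $N$.

Put $\chi_m=K_2(d_m-\rho G_m)^+1(g_m\ge y)$, which is $\mathcal F_m$-measurable. By (2.2), the substitution $z=VD(s)$ and (2.3.1), for large $N$ we have surely

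$$\sum_{m\in I^\tau}\frac{\chi_m^2}{2\sigma^2}\le\Big\{\frac{K_2^2}{\sigma^2}\int_0^{r(y+3\Delta)}\big((VD(s)-\rho y)^+\big)^2ds+o(1)\Big\}\log t_N\le(1-2\kappa)\log t_N .$$

Under $P$, the sum $Z=\sigma^{-2}\sum_{I^\tau}\chi_mv_m$ therefore has mean zero and variance at most $2\log t_N$.

Consider the likelihood ratio of model $\tau$ to the basic model for the observations up to the end of $I^\tau$. By (2.4), on $A_\tau$ it equals $\exp\{Z-\sum\chi_m^2/(2\sigma^2)\}$. It is at least $t_N^{-1+3\kappa/2}$ there unless $Z<-\frac\kappa2\log t_N$. In model $\tau$ the event $A_\tau$ has probability at most $t_N^{-1+\kappa}$. Chebyshev's inequality now gives

$$P(A_\tau)\le\frac{8}{\kappa^2\log t_N}+t_N^{-\kappa/2}\to0 .$$

As $\mathcal T$ is finite, the assertion follows. ∎

## 3. Results

We begin with (1.1), taking $a_n=Ah_n$ and $b_n/\varphi_n\to b\in\mathbb R$. Put $\mu_i=AK_i-\lambda$ and suppose $\mu_1>0$. Let $F(x)=\mu_1x^+-\mu_2x^-$, and define $q(c)$ for real $c$ by

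$$\int_{-\infty}^{q(c)}(F(x)-c)^+dx=A^2\sigma^2/4 .$$

This integral is, up to a factor, a quasi-potential in the sense of Freidlin and Wentzell [8]. Integration shows that $q(c)$ has the sign of $c+A\sigma(\mu_2/2)^{1/2}$, and that

$$q(c)=c/\mu_1+A\sigma(2\mu_1)^{-1/2}\qquad\text{if }c\ge0\text{ or }K_1=K_2.\tag{3.1}$$

**THEOREM 3.1.** *Let $p>2$ satisfy $\sum\varphi_n^p<\infty$. Suppose that Assumption* (ii) *holds, that $E[|v_n|^p|\mathcal F_n]$ is bounded by a constant, and that $M_n(X_n)=k_n(X_n-\theta_n)$, where a.s.*

$$K_1\le\liminf k_n\le\limsup k_n\le K_2,\qquad\limsup E[v_n^2|\mathcal F_n]\le\sigma^2 .$$

*These conditions hold for every model in $\mathcal M$ with this $p$. Then:*

(a) *We have $-q(L-Ab)\le\liminf g_n\le\limsup g_n\le q(L+Ab)$ a.s.*

(b) *Each of the two bounds is attained a.s. by a normal model in $\mathcal M$. In particular, put*

$$b^*=L/A+\sigma\{(AK_2-\lambda)/2\}^{1/2}.$$

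*If $b>b^*$, the procedure is safe. If $b<b^*$, then in some normal model in $\mathcal M$ it a.s. exceeds the root infinitely often.*

(c) *If $K_1=K_2$, $L=0$ and $E[v_n^2|\mathcal F_n]\to\sigma^2$ a.s., the limit points of $g_n$ a.s. fill the interval in* (a).

PROOF. Choose $\varepsilon_n\to0$ so slowly that $\sum(\varphi_n/\varepsilon_n)^p<\infty$ and $\varphi_n^{p-2}\varepsilon_n^{1-p}\to0$. Let $\xi_n$ be $v_n1(|v_n|\le\varepsilon_n/\varphi_n)$ minus its conditional mean. Markov's inequality and the Borel–Cantelli lemma give $v_n=\xi_n+o(\varphi_n)$ a.s. The conditional variances of $v_n$ and $\xi_n$ differ by $o(1)$, so Lemma 2.1 applies. From (1.1),

$$g_{n+1}=(1-\nu_nh_n)g_n+h_nr_n+A\zeta_n,\tag{3.1.1}$$

where $\nu_n=Ak_n-\lambda+o(1)$ and $r_n=Ab+(\theta_{n+1}-\theta_n)/(h_n\varphi_n)+o(1)$.

Iterate (3.1.1) from a large $m$ to $n$, with $t_n-t_m\le2$. The resulting weights $\prod(1-\nu_jh_j)$ are monotone and lie in $(0,1]$. Summation by parts and Lemma 2.1(i) give

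$$|g_n|\le e^{-\mu_1(t_n-t_m)/2}|g_m|+C .$$

Hence $g_n$ is a.s. bounded.

Regard $g_m,\nu_m,r_m$ as step functions of $s=t_n-t_m$. By (3.1.1) and Lemma 2.1(i), every subsequence of $n$ has a further subsequence along which $W_n\to\int u$ and $g\to x$ locally uniformly, while $\nu$ and $r$ converge weakly. The limit $x$ is bounded and locally absolutely continuous on $[0,\infty)$. Also $x(0)$ is the limit of $g_n$, and

$$x'=\nu x-r-Au,\qquad\mu_1\le\nu\le\mu_2,\qquad|r-Ab|\le L,\qquad u\in\mathcal B.\tag{3.1.2}$$

(a) Let $c=L+Ab$, $\Pi(z)=\int_{-\infty}^z(F-c)^+$ and $a(s)=(F(x(s))-c)^+$. Since $\nu x\ge F(x)$,

$$-\frac{d}{ds}\Pi(x(s))\le-a^2+Aau\le\min\Big\{\frac{A^2u^2}4,\ \frac{A^2u^2-a^2}2\Big\}.$$

As $\Pi(x)$ is bounded, the second bound gives $\int a^2<\infty$, and so $\liminf_{s\to\infty}\Pi(x(s))=0$. The first bound then gives $\Pi(x(0))\le A^2\sigma^2/4$, that is, $x(0)\le q(c)$. The same argument for $-x$ gives the lower bound.

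(b) Take the normal model with

$$\theta_{n+1}-\theta_n=Lh_n\varphi_n,\qquad M_n(x)=K_2(x-\theta_n)^+-K_1(x-\theta_n)^-.$$

Then (3.1.2) becomes $x'=F(x)-c-Au$. For given $u$ this has at most one bounded solution, because the distance between two solutions grows at least like $e^{\mu_1s}$.

Let $z'=-(F(z)-c)$ with $z(0)=q(c)$, and put $u=2(F(z)-c)/A$. Then $z$ is a bounded solution for this $u$, and $\|u\|^2=4\Pi(q(c))/A^2=\sigma^2$. By Lemma 2.1(ii), $q(c)$ is a.s. a limit point of $g_n$. For the lower bound, interchange the two slopes and reverse the motion of the root. Finally, $q(L-Ab)$ has the sign of $b^*-b$.

(c) Here the bounded solution of (3.1.2) has $x(0)=Ab/\mu_1+A\int_0^\infty e^{-\mu_1s}u(s)\,ds$. By Lemma 2.1(ii), $u$ ranges over all of $\mathcal B$. ∎

The case $b=b^*$ is not decided by this theorem.

Theorem 3.1 of [11] is part (c) with $h_n=1/n$ and $b=0$. Indeed, under its hypotheses $G_n\to0$ a.s. by Lemma 2.3 of [11]. We read the remainder in the expansion of $M_n$ as uniform in $n$, as the proof in [11] does. The sign condition on $M_n$ then bounds the second order coefficients, so $k_n$ tends to the limiting slope $\alpha_1$.

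As printed, the hypotheses of Theorem 3.2 of [11] are incompatible; compare (3.8) with (3.1.11) there. The example following it takes $b>\frac32\sigma(2A\alpha_1-1)^{1/2}$. In that setting $b^*$ is one third of this value.

We turn to the optimal procedure. It averages the quantities $X_m-\bar y_m/K_2$, in the spirit of the least squares form of the Robbins–Monro method in [16]. The weights are read off from the least favourable alternative, as in Korostelev [13] and Donoho [3].

Let $L>0$ and $z(s)=e^{-\lambda s}(\Gamma-2LD(s))$, so that $z(0)=\Gamma$ and $z'=-(2L+\lambda z)$. Let $T<\infty$ be the time at which $z=\rho\Gamma$. By (2.3), $\int_0^T(z-\rho\Gamma)^2ds=\sigma^2/K_2^2$. Let $f$ be the probability density on $[0,T]$ proportional to $e^{-\lambda s}(z(s)-\rho\Gamma)$, and put

$$a=\rho\int fe^{\lambda s}ds,\qquad d=\int fD\,ds,\qquad\beta=\Big(\int f^2e^{2\lambda s}ds\Big)^{1/2}.$$

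Evaluate $\int fe^{\lambda s}(z-\rho\Gamma)\,ds$ once from the formula for $z$, and once by equality in the Schwarz inequality. This gives

$$\Gamma(1-a)-2Ld=\sigma\beta/K_2 .\tag{3.2}$$

In particular $a<1$. Given $\varepsilon>0$, put $B=Ld+\sigma\beta/K_2+\varepsilon(1-a)$. Choose finitely many initial levels arbitrarily, and afterwards set

$$X_n=\sum_{m\in I_n(T)}w_{nm}\Big(X_m-\frac{\bar y_m}{K_2}\Big)-B\varphi_n,\qquad w_{nm}=\frac{h_mf(t_n-t_m)}{\sum_{i\in I_n(T)}h_if(t_n-t_i)} .\tag{3.3}$$

**THEOREM 3.2.** *Let $L>0$. For every model in $\mathcal M$ the procedure* (3.3) *satisfies, a.s.,*

$$0<\liminf g_n\le\limsup g_n<\infty,\qquad\limsup\mathcal C_n\le(\Gamma+\varepsilon)^2 .$$

*If $L=0$, the same holds for the procedure built with $\varepsilon/2$ and a sufficiently small positive value in place of $L$.*

PROOF. The last statement follows from the first by the continuity of $\Gamma(V)$. Let $L>0$ and $p_{nm}=w_{nm}\varphi_m/\varphi_n$. The denominator in (3.3) tends to $1$. By Lemma 2.2 and (2.2),

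$$g_n=\sum_mp_{nm}(1-k_m/K_2)g_m+R_n,\qquad R_n=B+\Delta_n+U_n/K_2+o(1).\tag{3.2.1}$$

Here $\Delta_n=\varphi_n^{-1}\sum_m w_{nm}(\theta_n-\theta_m)$ satisfies $\limsup|\Delta_n|\le Ld$, and $U_n=\varphi_n^{-1}\sum_m w_{nm}\xi_m$.

The coefficient of $\zeta_m$ in $U_n$ converges uniformly to $f(s)e^{\lambda s}$, and its total variation in $m$ is bounded. Summation by parts and Lemma 2.1(i) show that every limit point of $U_n$ has the form $\int fe^{\lambda s}u\,ds$ with $u\in\mathcal B$. Hence $\limsup|U_n|\le\sigma\beta$ a.s. Thus $R_n$ is bounded and $\liminf R_n\ge\varepsilon(1-a)$.

*Stability.* For large $m$, Lemma 2.2 gives

$$(1-k_m/K_2)|G_m|\le\max(\rho|G_m|,|G_m|-1).$$

Suppose $n$ is large, $x\ge1/(1-\rho)$, and $|G_m|\le x$ for all $m<n$. Then (3.2.1) gives $|G_n|\le x-1+\varphi_n|R_n|\le x$. So $G_n$ is bounded. Since $c_n\to\infty$, eventually $0\le1-k_n/K_2\le\rho$. As $\rho\sum_mp_{nm}\to a<1$, (3.2.1) shows that $g_n$ is bounded.

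*Safety.* Let $l=\limsup g_n^-$. By (3.2.1), $\liminf g_n\ge-al+\varepsilon(1-a)$. If $l>0$, the left side equals $-l$, which is impossible. Hence $\liminf g_n\ge\varepsilon(1-a)>0$.

*Cost.* On bounded sequences define the seminorm

$$[x]=\limsup_n\Big(\Phi_n^{-1}\sum_{m\le n}\varphi_m^2x_m^2\Big)^{1/2}.$$

For $\delta>0$, Freedman's inequality gives $\kappa>0$ with $P(|U_n|>\delta)\le2t_n^{-\kappa}$ for large $n$. Since $\varphi_n^2/\Phi_n\sim h_n/t_n$, the series $\sum\varphi_n^2\Phi_n^{-1}1(|U_n|>\delta)$ has finite expectation. Kronecker's lemma and the boundedness of $U_n$ give $[U]=0$ a.s.

By (2.2), the row sums $\sum_mp_{nm}$ and the weighted column sums $\varphi_m^{-2}\sum_n\varphi_n^2p_{nm}$ both tend to $\int fe^{\lambda s}ds$. The Schwarz inequality therefore gives $[\rho\sum_mp_{nm}g_m]\le a[g]$. For large $n$,

$$0<g_n\le\rho\sum_mp_{nm}g_m+B+Ld+|U_n|/K_2+o(1).$$

Thus $[g]\le(B+Ld)/(1-a)$, and by (3.2) this equals $\Gamma+\varepsilon$. ∎

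The next theorem shows that no procedure, however nonlinear or randomized, does better.

**THEOREM 3.3.** *Suppose a procedure is safe for every normal model in $\mathcal M$. Then there is a normal model in $\mathcal M$ for which*

$$\liminf\mathcal C_n\ge\Gamma^2\quad\text{a.s.}$$

PROOF. Choose $\gamma^{(i)}\uparrow\Gamma$ with $0<\gamma^{(i)}<\Gamma$, and $\delta^{(i)}\downarrow0$ with $\delta^{(i)}\le1/2$. Put $L^{(i)}=L$ if $L>0$, and $L^{(i)}=1/i$ if $L=0$. Apply Proposition 2.3 to $\gamma^{(i)},\delta^{(i)}$ with $c=L^{(i)}$ and $V=2L^{(i)}$. Call the resulting parameters *stage $i$*.

From a large time on, divide time into consecutive blocks. Before that time use any fixed normal model satisfying Assumption (i). Block $j$ starts at $N_j$ and uses the parameters $\gamma_j,\delta_j,H_j,\mathcal T_j,\kappa_j$ of stage $i(j)$. Write $T_j=t_{N_j}$. Let $i(j)\to\infty$ so slowly that $N_j$ exceeds the threshold $N_0$ of its stage and

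$$H_j\le\log T_j,\qquad\pi_j:=\delta_j/|\mathcal T_j|\ge H_jT_j^{-\kappa_j}.\tag{3.3.1}$$

This is possible because, for a fixed stage, these conditions hold for all large $T_j$.

Let $\omega_j$ be the sum of $\varphi_n^2$ over block $j$, and let $\Omega_j=\omega_1+\dots+\omega_j$. Then

$$\omega_j/\Omega_j\sim H_j/T_j,\qquad\sum_j(H_j/T_j)^2<\infty,\qquad\sum_jH_j/T_j=\infty.\tag{3.3.2}$$

Independently for each block, choose the basic model with probability $1-\delta_j$ and each model $\tau\in\mathcal T_j$ with probability $\pi_j$. Each block starts from the root at which the preceding one ends. The root increments are $\pm L^{(i(j))}h_n\varphi_n$, so every outcome is a normal model in $\mathcal M$. Hence the procedure is safe under the joint law of the choices and the observations.

Let $\mathcal G_j$ be generated by $\mathcal F_{N_j}$ and the choices before block $j$. Call block $j$ *bad* if, given $\mathcal G_j$, the hypothesis of Proposition 2.3 fails on it. This is a $\mathcal G_j$-measurable event. On a bad block the conditional probability of exceeding the root is at least $\pi_jT_j^{-1+\kappa_j}\ge H_j/T_j$. By safety and Lévy's lemma,

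$$\sum_{j\text{ bad}}H_j/T_j<\infty\quad\text{a.s.}\tag{3.3.3}$$

By Kronecker's lemma, the bad blocks among the first $j$ have total weight $o(\Omega_j)$.

Let $S_j$ indicate that the basic model is chosen in block $j$ and that $g_n\ge\gamma_j$ on the part $s_n\ge\delta_jH_j$ of the block. On blocks that are not bad, Proposition 2.3 gives $E[S_j|\mathcal G_j]\ge(1-\delta_j)^2$. By (3.3.2) the martingale

$$\sum_j\omega_j\Omega_j^{-1}\big(S_j-E[S_j|\mathcal G_j]\big)$$

converges a.s. Kronecker's lemma now yields $\Omega_j^{-1}\sum_{i\le j}\omega_iS_i\to1$ a.s.

A block with $S_j=1$ contributes at least $(\Gamma^2-o(1))\omega_j$ to $\sum G_n^2$, and $\omega_j/\Omega_j\to0$. Hence $\liminf\mathcal C_n\ge\Gamma^2$ a.s. under the joint law. By Fubini's theorem this holds a.s. for almost every choice of the model. ∎

Theorems 3.2 and 3.3 together give

$$\inf_{\text{procedures safe on }\mathcal M}\ \sup_{\mathcal M}\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}\mathcal C_n=\Gamma^2.\tag{3.4}$$

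We express (3.4) by saying that the *least cost* is asymptotic to $\Gamma^2\Phi_n$.

When $\lambda=0$, (2.3) gives $\Gamma(V)=(3V\sigma^2K_2)^{1/3}/K_1$. In this case the same construction bounds the a.s. rate of every safe procedure.

**THEOREM 3.4.** *Let $\lambda=0$, $L>0$ and*

$$w=(6L\sigma^2)^{1/3}\big(\sqrt{K_1}+\sqrt{K_2}\big)^{2/3}/K_1 .$$

(a) *Every procedure that is safe for all normal models in $\mathcal M$ has $\limsup g_n\ge w$ a.s. for one of them.*

(b) *Let $p>2$ satisfy $\sum\varphi_n^p<\infty$, and let $\varepsilon>0$. For suitable $A$ and $b$, the procedure* (1.1) *is safe and has $\limsup g_n\le(9/8)^{1/3}w+\varepsilon$ a.s., for every model in $\mathcal M$ with this $p$.*

PROOF. Write $S=\sqrt{K_1}+\sqrt{K_2}$.

(a) Put $V=2L\sqrt{K_2}/S$, $V'=2L-V$ and $\Gamma'=(3V'\sigma^2/K_1^2)^{1/3}$. Then $\Gamma(V)+\Gamma'=w$. Repeat the construction in the proof of Theorem 3.3 with this $V$, with $c=V-L$, and with $\gamma^{(i)}\uparrow\Gamma(V)$.

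Each stage also receives a number $\gamma'<\Gamma'$, tending to $\Gamma'$ with the stage, and we take $H\ge\gamma'/V'$. We count one further normal model among its alternatives:

$$M_n'(x)=K_1(x-\theta_n-d_n'),\qquad d'_n=V'\sum_{i<n,\ s_i\ge H-\gamma'/V'}h_i\varphi_i .$$

The normalized speeds of the roots are now $c$, $-L$ and $L$, so all outcomes lie in $\mathcal M$ and (3.3.3) still holds.

Under the basic model, the log likelihood ratio of the new model is normal. Its mean is

$$-\sum K_1^2d_n'^2/(2\sigma^2)=-\{(\gamma'/\Gamma')^3+o(1)\}\log t_N,$$

and its variance is twice the modulus of the mean. Decrease $\kappa$ so that $\kappa<1-(\gamma'/\Gamma')^3$, and increase $N_0$. Then every event of basic probability at least $1/2$ has probability at least $t_N^{-1+\kappa}$ in the new model.

On a block that is not bad, apply this to the event that $\theta_n-X_n\ge\gamma_j\varphi_n$ at the last time $n$ of the block, with $\theta_n$ the basic root. In the new model the true normalized gap is then at least $\gamma_j+\gamma_j'-o(1)=w-o(1)$. By (3.3.1), such a gap occurs with conditional probability at least $H_j/T_j$. By (3.3.2) and (3.3.3) these probabilities have infinite sum. Lévy's lemma and Fubini's theorem prove (a).

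(b) By Theorem 3.1 and (3.1), as $b\downarrow b^*$ the bound on $\limsup g_n$ tends to $\{2L/A+\sigma S(A/2)^{1/2}\}/K_1$. At $A=(32L^2/(\sigma S)^2)^{1/3}$ this equals $(9/8)^{1/3}w$. ∎

**EXAMPLE.** Let $\lambda=0$. Then $T=(6L\sigma^2/K_2^2)^{1/3}/(2L)$ and $f(s)=2(T-s)/T^2$. Thus (3.3) uses triangular weights and does not involve $K_1$. One procedure is therefore nearly optimal for every fixed $K_1\in(0,K_2]$, provided $B$ is taken just above $Ld+\sigma\beta/K_2$.

We close with the two cases announced in the Introduction. Both follow from (3.4).

**COROLLARY 3.5.** *Among models satisfying Assumptions* (i), (iii) *and Isogai's condition* (1.2), *the least cost is asymptotic to*

$$\frac{2\sigma^2\log n\,\log\log n}{K_2^2\,(1-4\rho+3\rho^2-2\rho^2\log\rho)},$$

*where $\rho^2\log\rho=0$ if $\rho=0$.*

PROOF. Take $h_n=1/n$ and $L=0$. Then $\Phi_n\sim2\log n\log\log n$, and (2.3) reads $2K_2^2\Gamma^2\int_\rho^1(z-\rho)^2z^{-1}dz=\sigma^2$. ∎

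For $K_2=2K_1$ this is about $2.59$ times the value for slopes known to equal $K_1$. As $K_2/K_1\to\infty$, the ratio is asymptotic to $3K_2/(2K_1)$. So changes in the shape of $M_n$ raise the cost of safety even when the roots converge.

**COROLLARY 3.6.** *Let $0<\omega<3/2$ and $L>0$. Among models satisfying Assumptions* (i), (iii) *and $\limsup n^\omega|\theta_{n+1}-\theta_n|\le L$, the least cost is asymptotic to*

$$K_1^{-2}\sum_{m\le n}\big(4(3-2\omega)L\sigma^2K_2\,m^{-\omega}\log m\big)^{2/3}.$$

*If $p>3/\omega$, Theorems 3.1 and 3.4*(b) *apply as well.*

PROOF. Take $h_n=n^{-2\omega/3}\{2(1-2\omega/3)\log(n+1)\}^{-1/3}$. Then $\lambda=0$ and $\log t_n\sim(1-2\omega/3)\log n$. Hence

$$h_n\varphi_n\sim n^{-\omega},\qquad \varphi_n^3\sim2(1-2\omega/3)\,n^{-\omega}\log n .$$

Insert $\Gamma=(6L\sigma^2K_2)^{1/3}/K_1$ in (3.4). Finally, $\sum\varphi_n^p<\infty$ when $p>3/\omega$. ∎

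## References

[1] ANBAR, D. *A modified Robbins-Monro procedure approximating the zero of a regression function from below.* Ann. Statist., 5 (1977), 229–234.

[2] CUTLER, J., DRUSVYATSKIY, D. and HARCHAOUI, Z. *Stochastic optimization under distributional drift.* J. Mach. Learn. Res., 24 (2023).

[3] DONOHO, D. L. *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery.* Probab. Theory Related Fields, 99 (1994), 145–170.

[4] DUPAČ, V. *A dynamic stochastic approximation method.* Ann. Math. Statist., 36 (1965), 1695–1702.

[5] EICHHORN, B. H. and ZACKS, S. *Sequential search of an optimal dosage, I.* J. Amer. Statist. Assoc., 68 (1973), 594–598.

[6] FARRELL, R. H. *Asymptotic behavior of expected sample size in certain one sided tests.* Ann. Math. Statist., 35 (1964), 36–72.

[7] FREEDMAN, D. A. *On tail probabilities for martingales.* Ann. Probab., 3 (1975), 100–118.

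[8] FREIDLIN, M. I. and WENTZELL, A. D. Random perturbations of dynamical systems. Springer, New York, 1984.

[9] GAPOSHKIN, V. F. and KRASULINA, T. P. *On the law of the iterated logarithm for stochastic approximation processes.* Theory Probab. Appl., 19 (1975), 844–850.

[10] HEYDE, C. C. *On martingale limit theory and strong convergence results for stochastic approximation procedures.* Stochastic Processes Appl., 2 (1974), 359–370.

[11] ISOGAI, E. *A stochastic approximation method approximating the roots of time varying regression functions.* Sci. Rep. Niigata Univ., Ser. A (1985).

[12] KHODADADIAN, S. *Stochastic tracking of drifting affine fixed points.* arXiv:2610.25699 (2026).

[13] KOROSTELEV, A. P. *An asymptotically minimax regression estimator in the uniform norm up to exact constant.* Theory Probab. Appl., 38 (1993), 737–743.

[14] KRASULINA, T. P. *One-sided convergence of the Robbins–Monro process.* Autom. Remote Control, 46 (1985), 1422–1424.

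[15] KRASULINA, T. P. *On one-sided convergence of a modified stochastic approximation process.* Autom. Remote Control, 79 (2018), 286–288.

[16] LAI, T. L. and ROBBINS, H. *Adaptive design and stochastic approximation.* Ann. Statist., 7 (1979), 1196–1221.

[17] LI, J., LUO, Y. and ZHANG, X. *Shrinking-tube concentration for adaptive Markovian stochastic approximation.* arXiv:2609.29833 (2026).

[18] PELLETIER, M. *On the almost sure asymptotic behaviour of stochastic algorithms.* Stochastic Processes Appl., 78 (1998), 217–244.

[19] RÉVÉSZ, P. *A generalization of Strassen's functional law of iterated logarithm.* Z. Wahrsch. Verw. Gebiete, 50 (1979), 257–264.

[20] STRASSEN, V. *An invariance principle for the law of the iterated logarithm.* Z. Wahrsch. Verw. Gebiete, 3 (1964), 211–226.
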